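# Powered Stochastic Gradient Descent with a Matched Exponent Attains an Optimal, Dimension-Free Noise Term

Claude

*Autonomous unpublished manuscript*

## Abstract

PowerSGD replaces each coordinate of a stochastic gradient by its signed power with exponent $\gamma$. Its original non-convex guarantee controls the $\ell_r$ norm of the gradient for $r=1+\gamma$, uses mini-batches as large as the horizon, and carries a polynomial factor in the dimension. We show that the right exponent for the $\ell_r$ norm is instead $\gamma=r/(4-r)$. With this exponent and a scalar adaptive learning rate, the dimension disappears from the leading term, and so does the momentum factor for PowerSGDM. If the powered noise is centered, for example by symmetry, three samples per iteration suffice, and only a moment of order $2\gamma$ is needed. Skewed noise is handled by mini-batching, and the original bounds are recovered up to constants. We prove that the leading term is optimal among all randomized stochastic gradient methods. For $r<2$, PowerSGD with any other exponent and SGD with any fixed preconditioner lose a polynomial factor in the dimension.

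## 1 Introduction

Stochastic gradient descent (SGD) is worst-case optimal for smooth non-convex problems when noise and stationarity are measured in the Euclidean norm (Ghadimi & Lan, 2013; Arjevani et al., 2023). Coordinate-wise methods are therefore usually studied in other norms. PowerSGD (Zhou et al., 2020), a stochastic version of the Powerball method (Yuan et al., 2019), moves along $\sigma_\gamma(g)=\operatorname{sign}(g)|g|^\gamma$. It includes signSGD at $\gamma=0$ and SGD at $\gamma=1$.

Theorems 3.1 and 3.2 of Zhou et al. concern an $L$-smooth objective on $\mathbb R^n$ with initial gap $\Delta$ and an unbiased oracle of variance $\hat\sigma^2$. With momentum $\beta$ and mini-batch size $T$, they give

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|g_t\|_{1+\gamma}^2\Big]=O\Big(\frac{\|\mathbf 1\|_p}{T}\Big[\frac{1+\beta}{1-\beta}L\Delta+\hat\sigma^2\Big]\Big),\qquad p=\frac{1+\gamma}{1-\gamma}. \tag{1}
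$$

To certify a gradient of size $\varepsilon$, this bound asks for at least order $\|\mathbf 1\|_p^2L\Delta\hat\sigma^2/\varepsilon^4$ samples. It does not show that an intermediate exponent is ever preferable to both endpoints. We prove that it is, once the exponent and the norm are chosen separately.

**Related Works:** Luo et al. (2025) and Lu et al. (2026) analyze signed powers as non-Euclidean steepest descent, which again pairs $\gamma$ with $\ell_{1+\gamma}$. For $\ell_1$ stationarity, the best bounds we know are those for signSGD (Bernstein et al., 2018; 2019; Tao et al., 2026) and AdaGrad (Jiang et al., 2024; Liu et al., 2024). They allow finer smoothness models, and Table 1 specializes them to Euclidean smoothness. The quantity $\|\tau\|_{2/3}^2$, where $\tau_i$ bounds the standard deviation of coordinate $i$, appears in an AdaGrad-specific lower bound of Jiang et al. Our noise constant is never larger than that quantity and can be smaller by a factor $n^2$, even for bounded noise.

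Averaging a nonlinearity over symmetric noise goes back to Polyak & Tsypkin (1979). Chen et al. (2020) and Armacki et al. (2025) use this idea to obtain $\varepsilon^{-4}$ rates for bounded nonlinearities without moment assumptions. The exponent four under heavy tails is thus known. What is new here is its optimal, dimension-free coefficient in the $\ell_r$ norm.

Table 1: Coefficient of $L\Delta/\varepsilon^4$ for $\ell_1$ stationarity. The last column assumes centered powered noise $\xi$. The AdaGrad bound holds up to logarithms and additional terms.

| Noise | SGD, bound (1) | signSGD, AdaGrad | This paper, $\gamma=1/3$ |
|---|---|---|---|
| General | $n^2\Vert\tau\Vert_2^2$ | $n\Vert\tau\Vert_1^2$ | $\sup_x(\sum_i\mathbb E\vert\xi_i\vert^{2/3})^3$ |
| $\pm e_1$ | $n^2$ | $n$ | $1$ |
| $\pm e_I$, $I$ uniform | $n^2$ | $n^2$ | $1$ |

**Contributions:**

1. We prove bounds for PowerSGD and PowerSGDM that hold at every mini-batch size and contain (1) up to constants. At $\gamma=r/(4-r)$ the leading term is free of the dimension and of the momentum. The noisy coordinates may be unknown and may change with the iterate or the sample.
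2. We prove a matching lower bound on that term for all randomized algorithms, using Gaussian noise.
3. We prove polynomial separations from the other exponents and from all fixed preconditioners.

**Outline:** Section 2 specifies the algorithms. Section 3 states the upper bounds, Section 4 states the lower bounds, and Section 5 concludes. The proofs are in the Supplementary Material.

**Notation:** For $a>0$, let $\|z\|_a=(\sum_i|z_i|^a)^{1/a}$ and $\|z\|=\|z\|_2$. The power mean $M_a(z)=n^{-1/a}\|z\|_a$ is nondecreasing in $a$. We fix $r\in[1,2]$ and put

$$
p=\frac r{2-r},\qquad q=\frac{2r}{4-r},\qquad\text{so that}\qquad \frac1q=\frac1p+\frac12=\frac2r-\frac12,\qquad \|\mathbf 1\|_p=n^{2/r-1}.
$$

The letter $C$ denotes absolute constants. The positive constants $C_\gamma,a_\gamma$ depend only on $\gamma$ and can be taken absolute for $\gamma\ge1/3$. We use $\operatorname{sign}(0)=0$.

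## 2 Algorithms

We keep the updates of Zhou et al. and change only their parameters. Choose $\gamma>0$ with $r-1\le\gamma\le r/2$, and set

$$
c=\max\{2\gamma,(1-\gamma)p\},
$$

with $c=2$ if $\gamma=1$. Then $\max\{2/3,1-\gamma\}\le c\le r$. The original choice $\gamma=r-1$ gives $c=r$. The smallest possible value, $c=q$, is attained at the **matched exponent**

$$
\gamma_\star=\frac q2=\frac r{4-r}\in[1/3,1].
$$

### 2.1 PowerSGD

A *draw* at $x$ is a stochastic gradient, either a single sample or a mini-batch average. Let $g_t,g_t',g_t''$ be conditionally independent draws at $x_t$. Given $\eta>0$ and $\lambda\ge0$, we use

$$
x_{t+1}=x_t-\eta A_t\sigma_\gamma(g_t),\qquad A_t=\big[(\lambda+M_c(g_t'))(\lambda+M_c(g_t''))\big]^{(1-\gamma)/2}. \tag{2}
$$

As in Li & Orabona (2019), the learning rate is conditionally independent of the direction. Using two factors gives it a finite second moment even when the noise has no mean. For $\gamma=1$ we take $A_t=1$.

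### 2.2 PowerSGDM

For $\beta\in[0,1)$ and $v_1=0$, we use

$$
v_{t+1}=\beta v_t-(1-\beta)\eta A_t\sigma_\gamma(g_t),\qquad x_{t+1}=x_t+v_{t+1}. \tag{3}
$$

Neither method stores coordinate-wise noise statistics.

## 3 Convergence Analysis

**Assumption 3.1** *We have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$, and $f(x_1)-\inf f\le\Delta$, where $L,\Delta>0$.*

**Assumption 3.2** *A draw at $x$ is $\nabla f(x)+\xi$. There are $\omega\in[0,1]$ and vectors $s(x)\ge0$ such that, for every $x$ and $i$,*

$$
\mathbb E|\xi_i|^c\le s_i(x)^c,\qquad|\mathbb E\sigma_\gamma(\xi_i)|\le\omega\,s_i(x)^\gamma,
$$

*and the quantities $S_a=\sup_x\|s(x)\|_a$ are finite.*

The second inequality only measures skewness, since it follows from the first with $\omega=1$. It holds with $\omega=0$ whenever each $\xi_i$ is symmetric. We require no density and no independence between coordinates.

### 3.1 Convergence analysis of PowerSGD

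**Theorem 3.1** *Under Assumptions 3.1 and 3.2, run (2) with $\lambda=n^{-1/c}S_c$ and $\eta=\min\{a_\gamma/L,\sqrt{\Delta/(nL\lambda^2T)}\}$. Then*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|_r^2\Big]\le C_\gamma\Big[\frac{\|\mathbf 1\|_pL\Delta}T+n^{\frac1q-\frac1c}S_c\sqrt{\frac{L\Delta}T}+\omega^2n^{\frac2r-\frac2{1+\gamma}}S_{1+\gamma}^2\Big].
$$

*In particular, suppose that $\gamma=\gamma_\star$ and that at every point*

$$
\mathbb E\sigma_\gamma(\xi)=0,\qquad\mathbb E\|\sigma_\gamma(\xi)\|^2\le S^{2\gamma}. \tag{4}
$$

*Then the left-hand side is at most $\varepsilon^2$ for*

$$
T\ge C\Big(\frac{\|\mathbf 1\|_pL\Delta}{\varepsilon^2}+\frac{L\Delta S^2}{\varepsilon^4}\Big). \tag{5}
$$

The proof is in Supplementary Material A.2.

**Remark 3.1** Condition (4) is the usual assumption of zero mean and bounded variance, imposed on the powered noise. For $r=1$ it needs only a moment of order $2/3$, so Cauchy noise is allowed. The slower rates known for mean-zero heavy-tailed noise (Zhang et al., 2020) concern a different centering.

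**Remark 3.2** Theorem 3.1 contains (1) for $\beta=0$. Under the assumptions of Zhou et al., let $s(x)$ be the standard deviations of a mini-batch of size $B$, and take $\omega=1$. Then $n^{-1/a}S_a\le\hat\sigma/\sqrt{nB}$ for $a\le2$, so our bound is at most

$$
C_\gamma\|\mathbf 1\|_p\Big[\frac{L\Delta}T+\frac{\hat\sigma^2}B\Big].
$$

The same bound holds for $g_t$, since $\mathbb E\|\xi\|_r^2\le\|\mathbf 1\|_p\hat\sigma^2/B$. Setting $B=T$ and $\gamma=r-1>0$ gives (1) up to $C_\gamma$. Setting $\gamma=\gamma_\star$ gives it with an absolute constant for every $r\in[1,2]$.

A dimension-free leading term does not require symmetry.

**Corollary 3.1** *Let Assumption 3.1 hold. Suppose that the single-sample noise $\zeta$ has mean zero, that $\mathbb E|\zeta_i|^3\le\tau_i(x)^3$, and that $\|\tau(x)\|_q\le S$ for all $x$. Then PowerSGD with $\gamma=\gamma_\star$ and mini-batches of size $\Theta(\varepsilon^{-6/(3+\gamma)})$ attains the accuracy of (5) using*

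$$
CL\Delta S^2\varepsilon^{-4}+O\big(\varepsilon^{-2-6/(3+\gamma)}\big)
$$

*samples as $\varepsilon\to0$. The second term is $o(\varepsilon^{-4})$, with a constant depending on $n,L,\Delta,S$.*

### 3.2 Convergence analysis of PowerSGDM

**Theorem 3.2** *Let Assumptions 3.1 and 3.2 hold. Put $\Lambda=\frac{1+\beta}{1-\beta}$, choose $H\in[1,\Lambda]$, and let $\hat H=H(\Lambda/H)^{1/\gamma}$. Run (3) with $\lambda=n^{-1/c}S_c$ and $\eta=\min\{a_\gamma/(\hat HL),\sqrt{\Delta/(nHL\lambda^2T)}\}$. Then*

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|_r^2\Big]\le C_\gamma\Big[\frac{\hat H\|\mathbf 1\|_pL\Delta}T+n^{\frac1q-\frac1c}S_c\sqrt{\frac{HL\Delta}T}+\omega^2n^{\frac2r-\frac2{1+\gamma}}S_{1+\gamma}^2\Big].
$$

The proof is in Supplementary Material B.

**Remark 3.3** The choice $H=\Lambda$ recovers (1), as in Remark 3.2. The choice $H=1$ confines the momentum to the $1/T$ term. For SGDM, the latter effect was established by Liu et al. (2020).

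## 4 Lower Bounds and Comparisons

Write $N_\star=L\Delta S^2/\varepsilon^4$, with $S,\varepsilon>0$. Every instance below satisfies (4) at $\gamma_\star$. Matched PowerSGD therefore solves each of them with $O(N_\star)$ samples once $S^2\ge\|\mathbf 1\|_p\varepsilon^2$. The proofs are in Supplementary Material C.

### 4.1 All algorithms

**Theorem 4.1** *There is an absolute constant $C_0$ with the following property. Let $m=\lceil C_0\log(2+N_\star)\rceil$, and suppose that $L\Delta\ge C_0\varepsilon^2$, $S^2\ge C_0m\varepsilon^2$ and $n\ge m^2L\Delta/\varepsilon^2$. Consider any randomized algorithm that accesses $f$ only through at most $N_\star/C_0$ draws at adaptively chosen points. There is an instance satisfying Assumption 3.1 with starting point $0$ on which its output obeys*

$$
\mathbb E\|\nabla f(\hat x)\|_r\ge2\varepsilon.
$$

*The noise is centered Gaussian, with standard deviations satisfying $\|\tau(x)\|_q\le S$ everywhere.*

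For fixed $L,\Delta,\varepsilon$ with $L\Delta\ge C_0\varepsilon^2$, the required dimension is polylogarithmic in $S$. For large $S$, the minimax complexity is thus $\Theta(N_\star)$ in every dimension $n\ge m^2L\Delta/\varepsilon^2$ with $\|\mathbf 1\|_p\le S^2/\varepsilon^2$. At $r=2$ this is the order proved by Arjevani et al. (2023).

### 4.2 Other exponents

Let $\mathbf 1_k$ be the indicator vector of the first $k$ coordinates. Instance $I_k$ has objective $\frac L2\|x\|^2$, starting point $\sqrt{2\Delta/(Lk)}\,\mathbf 1_k$, and single-sample noise $Sk^{-1/q}Z\mathbf 1_k$, where $Z$ is a standard normal scalar.

**Theorem 4.2** *Run PowerSGD on $I_1$ and $I_n$ with the same parameters: any $\gamma\in[0,1]$, mini-batch size $B$, and horizon $T$. The learning rate may be a positive constant, or it may follow (2) with any $c>0$ and with $\lambda$ at least the power mean $M_c$ of the mini-batch standard deviations. If $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_r^2\le\varepsilon^2\le L\Delta$ on both instances, then*

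$$
BT\ge\frac{N_\star}{8064}\,n^{\frac12|\gamma/\gamma_\star-1|}.
$$

For $r=1$, the exponent $1/3$ therefore gains at least order $\sqrt n$ over signSGD and order $n$ over SGD.

### 4.3 Preconditioned SGD

A fixed linear rescaling cannot reproduce the gain, even if it is tuned to a known, bounded, state-independent noise law.

**Theorem 4.3** *Let $f(x)=\frac L2\|x\|^2$, and let the single-sample noise be uniform on $\{\pm Se_1,\dots,\pm Se_n\}$. Run $x_{t+1}=x_t-Pg_t$ with a symmetric matrix $P\succeq0$ and mini-batch size $B$. If $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_r^2\le\varepsilon^2<L\Delta/16$ for every start with $f(x_1)=\Delta$, then*

$$
BT\ge\|\mathbf 1\|_pN_\star/1024.
$$

## 5 Conclusion

For $\ell_r$ stationarity, the exponent $r/(4-r)$ gives PowerSGD and PowerSGDM an optimal noise term with no dimension factor. The gain needs centered powered noise, or enough moments for mini-batching to reduce skewness. If only a total variance bound is available, we recover the order of (1) and do not improve it. We have not optimized constants or proved the $1/T$ term optimal, and our tuning uses the three scalars $L$, $\Delta$ and $S$.

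# Supplementary Material

## A Convergence analysis of PowerSGD

### A.1 Estimates for one step

Condition on the current point $x$. Write $\mu=\nabla f(x)$, $d=A\sigma_\gamma(g)$ and $\bar d=\mathbb Ed$, and put

$$
u=M_r(\mu),\qquad w=\lambda+M_c(\mu),\qquad\rho=n^{-1/(1+\gamma)}S_{1+\gamma}.
$$

Since $c\le r\le1+\gamma$, we have $w\le\lambda+u$ and $\lambda\le\rho$. We use two elementary inequalities, the first of which holds because $c\ge2/3$:

$$
M_c(y+z)\le2M_c(y)+2M_c(z),\qquad|\sigma_\gamma(a)-\sigma_\gamma(b)|\le2|a-b|^\gamma. \tag{6}
$$

**Lemma A.1** *We have $\mathbb EA\ge w^{1-\gamma}/28$ and $(\mathbb EA^2)^{1/2}\le4w^{1-\gamma}$.*

**Proof:** Let $Y=\lambda+M_c(\mu+\xi)$, and note that $\mathbb EM_c(\xi)^c\le\lambda^c$. By (6), $Y\le2w+2M_c(\xi)$. Independence, subadditivity and $1-\gamma\le c$ give

$$
(\mathbb EA^2)^{1/2}=\mathbb EY^{1-\gamma}\le(2w)^{1-\gamma}+(2\lambda)^{1-\gamma}\le4w^{1-\gamma}.
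$$

By Markov's inequality, $M_c(\xi)\le3\lambda$ with probability at least $1-3^{-c}\ge1/2$. On this event $M_c(\mu)\le2M_c(\mu+\xi)+6\lambda$, so $w\le7Y$. With probability at least $1/4$ this holds for both draws in $A$, and then $A\ge w^{1-\gamma}/7$. ∎

**Lemma A.2** *We have*

$$
\tfrac1n\,\mu\cdot\bar d\ge\tfrac{\gamma}{448}u^2-C_\gamma\omega^2\rho^2, \tag{7}
$$

$$
\tfrac1n\,\mathbb E\|d\|^2\le128(u^2+\lambda^2), \tag{8}
$$

$$
\tfrac1n\,\|\bar d\|^2\le128w^{2-2\gamma}u^{2\gamma}+32\omega^2w^2. \tag{9}
$$

**Proof:** Let $\psi=\mathbb E\sigma_\gamma(g)$, so that $\bar d=(\mathbb EA)\psi$. Put $m_i=|\mu_i|+s_i$, and interpret $\mu_i^2m_i^{\gamma-1}$ as zero when $\mu_i=0$.

*Drift in one coordinate.* Suppose $\mu_i\ne0$. Integrating $\sigma_\gamma'(z)=\gamma|z|^{\gamma-1}$ between $\xi_i$ and $\xi_i+\mu_i$ gives

$$
\mu_i\big(\sigma_\gamma(\mu_i+\xi_i)-\sigma_\gamma(\xi_i)\big)\ge\frac{\gamma\mu_i^2}{(|\mu_i|+|\xi_i|)^{1-\gamma}}.
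$$

The denominator has expectation at most $|\mu_i|^{1-\gamma}+s_i^{1-\gamma}\le2m_i^{1-\gamma}$. By Jensen's inequality for $z\mapsto1/z$,

$$
\mu_i\psi_i\ge\tfrac\gamma2\mu_i^2m_i^{\gamma-1}-\omega|\mu_i|s_i^\gamma.
$$

With $\kappa=(8/\gamma)^{1/\gamma}$, the last term satisfies

$$
\omega|\mu_i|s_i^\gamma\le\tfrac\gamma4\mu_i^2m_i^{\gamma-1}+\tfrac{2\kappa}\gamma\omega^2s_i^{1+\gamma}.
$$

If $|\mu_i|\ge\kappa s_i$, this follows from $s_i^\gamma\le\gamma|\mu_i|^\gamma/8$ and $m_i\le2|\mu_i|$. Otherwise $m_i\le2\kappa s_i$, and we apply $ab\le\gamma a^2/4+b^2/\gamma$ with $a=|\mu_i|m_i^{(\gamma-1)/2}$ and $b=\omega s_i^\gamma m_i^{(1-\gamma)/2}$. Averaging over $i$ yields

$$
\tfrac1n\,\mu\cdot\psi\ge\tfrac\gamma4D-C_\gamma\omega^2\rho^{1+\gamma},\qquad D=\tfrac1n\sum_i\mu_i^2m_i^{\gamma-1}.
$$

*From drift to stationarity.* We remove the weights by Hölder's inequality, as is customary for AdaGrad (Ward et al., 2019). For $r<2$, the exponents $2/r$ and $2/(2-r)$ give

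$$
u^2\le D\Big(\tfrac1n\sum_im_i^{(1-\gamma)p}\Big)^{1/p}\le D\,M_c(m)^{1-\gamma}\le2Dw^{1-\gamma}.
$$

For $r=2$ we have $\gamma=1$ and $D=u^2$, so the conclusion also holds. Lemma A.1 now implies

$$
\tfrac1n\,\mu\cdot\bar d\ge\tfrac\gamma{224}u^2-C_\gamma\omega^2(u^{1-\gamma}+\lambda^{1-\gamma})\rho^{1+\gamma}.
$$

For any $R\ge1$, comparing $u$ with $R\rho$ shows that $u^{1-\gamma}\rho^{1+\gamma}\le u^2/R+R\rho^2$. Take $R$ large in terms of $\gamma$, and use $\omega\le1$ and $\lambda\le\rho$. This proves (7).

*Second moments.* Since $2\gamma\le c$,

$$
\tfrac1n\sum_i\mathbb E|g_i|^{2\gamma}\le\tfrac2n\sum_i(|\mu_i|^{2\gamma}+s_i^{2\gamma})\le4w^{2\gamma}.
$$

Multiplying by $\mathbb EA^2$ gives $\frac1n\mathbb E\|d\|^2\le64w^2$, and hence (8).

Finally, (6) gives $|\psi_i|\le2|\mu_i|^\gamma+\omega s_i^\gamma$. Therefore $\frac1n\|\psi\|^2\le8u^{2\gamma}+2\omega^2w^{2\gamma}$, and multiplying by $(\mathbb EA)^2$ proves (9). ∎

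The drift estimate uses $c\ge(1-\gamma)p$, while the second-moment estimate uses $c\ge2\gamma$. The matched exponent makes these two requirements equal.

### A.2 Convergence of PowerSGD (Proof of Theorem 3.1)

Attach a subscript $t$ to the quantities above at $x_t$, and let $U=\frac1T\sum_t\mathbb Eu_t^2$. By (8), smoothness and induction, the iterates have finite second moments. This is also true with momentum. Summing the smoothness inequality gives

$$
\eta\sum_t\mathbb E[\mu_t\cdot\bar d_t]\le\Delta+\frac{L\eta^2}2\sum_t\mathbb E\|d_t\|^2.
$$

Divide by $\eta nT$ and apply (7) and (8):

$$
\frac\gamma{448}U\le\frac\Delta{\eta nT}+64L\eta(U+\lambda^2)+C_\gamma\omega^2\rho^2.
$$

For small enough $a_\gamma$, the term $64L\eta U$ is at most half the left-hand side. Substituting $\eta$ then yields

$$
U\le C_\gamma\Big[\frac{L\Delta}{nT}+\lambda\sqrt{\frac{L\Delta}{nT}}+\omega^2\rho^2\Big].
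$$

Multiplication by $n^{2/r}$ proves the first assertion.

Under (4) we have $c=q=2\gamma$. Take $\omega=0$ and $s_i(x)=(\mathbb E|\xi_i|^q)^{1/q}$, enlarging $s$ if necessary so that $S_q=S$. This gives (5). ∎

### A.3 Skewness reduction by mini-batching (Proof of Corollary 3.1)

Fix a point and a coordinate whose single-sample standard deviation $\nu$ is positive. Coordinates with $\nu=0$ need no argument. The mini-batch noise is $\xi_i=\nu W/\sqrt B$, where $W$ is a standardized sum of $B$ i.i.d. variables.

Put $\delta=\tau_i^3/(\nu^3\sqrt B)$. The non-uniform Berry–Esseen inequality (Nagaev, 1965) states that

$$
|\mathbb P(W\le t)-\Phi(t)|\le\frac{C\delta}{1+|t|^3}\qquad\text{for all }t,
$$

where $\Phi$ is the standard normal distribution function. By symmetry of the normal law,

$$
|\mathbb E\sigma_\gamma(W)|=\Big|\int_0^\infty\gamma t^{\gamma-1}\big[\mathbb P(W>t)-\mathbb P(W<-t)\big]\,dt\Big|\le C\delta.
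$$

This expectation is also at most $1$ in absolute value, and hence at most $(C\delta)^{\gamma/3}$. It follows that

$$
|\mathbb E\sigma_\gamma(\xi_i)|\le CB^{-\gamma/6}(\tau_i/\sqrt B)^\gamma.
$$

Assumption 3.2 thus holds with $s=\tau/\sqrt B$ and $\omega=\min\{1,CB^{-\gamma/6}\}$. The last term of Theorem 3.1 is $O(B^{-1-\gamma/3})$, which is at most $\varepsilon^2/2$ for a suitable $B=\Theta(\varepsilon^{-6/(3+\gamma)})$. The other two terms total at most $\varepsilon^2/2$ for

$$
T=\Big\lceil C\Big(\frac{\|\mathbf 1\|_pL\Delta}{\varepsilon^2}+\frac{L\Delta S^2}{B\varepsilon^4}\Big)\Big\rceil.
$$

The number of samples is $3BT$. ∎

## B Convergence Analysis of PowerSGDM (Proof of Theorem 3.2)

We use the auxiliary sequence of Ghadimi et al. (2015), which Zhou et al. also use. Following Liu et al. (2020), we separate the mean of the momentum from its fluctuations.

Let $z_t=x_t+\frac\beta{1-\beta}v_t$, so that $z_1=x_1$ and $z_{t+1}=z_t-\eta d_t$. Define

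$$
X^2=\sum_{t=1}^T\mathbb E\|\bar d_t\|^2,\qquad Y^2=\sum_{t=1}^T\mathbb E\|d_t\|^2.
$$

In $v_t=-(1-\beta)\eta\sum_{j<t}\beta^{t-1-j}d_j$, write $d_j=\bar d_j+(d_j-\bar d_j)$. Bound the first part by Young's convolution inequality and the second by orthogonality of martingale differences. Since $(1-\beta)^2/(1-\beta^2)=1/\Lambda$,

$$
\Big(\sum_{t=1}^T\mathbb E\|v_t\|^2\Big)^{1/2}\le\eta\big(X+Y/\sqrt\Lambda\big).
$$

Also $\|\nabla f(z_t)-\mu_t\|\le\frac12L\Lambda\|v_t\|$. Apply smoothness at $z_t$, take conditional expectations, sum, and use Cauchy–Schwarz:

$$
\eta\sum_t\mathbb E[\mu_t\cdot\bar d_t]\le\Delta+\frac{L\eta^2}2\big(\Lambda X^2+\sqrt\Lambda XY+Y^2\big)\le\Delta+L\eta^2(\Lambda X^2+Y^2).
$$

We have $1\le H\le\Lambda\le\hat H$ and

$$
\Lambda w^{2-2\gamma}u^{2\gamma}=(Hw^2)^{1-\gamma}(\hat Hu^2)^\gamma\le Hw^2+\hat Hu^2.
$$

Combining these facts with (7)–(9) and $w^2\le2u^2+2\lambda^2$ gives

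$$
\frac\gamma{448}U\le\frac\Delta{\eta nT}+CL\eta\big(\hat HU+H\lambda^2+\Lambda\omega^2\lambda^2\big)+C_\gamma\omega^2\rho^2.
$$

Because $L\eta\hat H\le a_\gamma$, a small $a_\gamma\le1$ lets us absorb the term in $U$, and $L\eta\Lambda\omega^2\lambda^2\le\omega^2\rho^2$. Substituting $\eta$ and multiplying by $n^{2/r}$ proves the theorem. ∎

## C Proofs of the lower bounds

### C.1 All algorithms (Proof of Theorem 4.1)

The chain, the bounded input map and the regularizer are modeled on Carmon et al. (2020). Placing noise at the frontier of the chain is due to Arjevani et al. (2023). Their random rotation would spread the noise over all coordinates, so we hide signs in short blocks instead.

**Step 1: the objective.** Fix the following scalar functions.

- $h$ is odd and $C^2$, with $h(y)=y$ on $[-3,3]$, $|h|\le4$, $0\le h'\le1$, and $h''$ bounded.
- $\Psi$ is nondecreasing and $C^2$, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
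- $R(y)=\frac12(|y|-2)_+^2$.

Split $x\in\mathbb R^{Km}$ into $K$ blocks of size $m$. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $\{\pm1\}^m$. Set $z_0=1$ and

$$
z_k(x)=\frac1m\sum_{i=1}^m\theta_{ki}h(x_{ki}),\qquad F(x)=-m\sum_{k=1}^K\Psi(z_{k-1})(4+z_k)+\sum_{k,i}R(x_{ki}).
$$

Since $|z_k|\le4$, we have $F(0)-\inf F\le8mK$. The partial derivatives are

$$
\partial_{ki}F=-b_k\theta_{ki}h'(x_{ki})+R'(x_{ki}),\qquad b_k=\Psi(z_{k-1})+1_{\{k<K\}}\Psi'(z_k)(4+z_{k+1})\in[0,C].
$$

Each $b_k$ is a Lipschitz function of at most three neighboring entries of $z$. Hence $\|b(x)-b(y)\|\le C\|z(x)-z(y)\|\le C\|x-y\|/\sqrt m$. It follows that $\nabla F$ is $\ell$-Lipschitz for an absolute constant $\ell\ge1$.

Suppose $z_K(x)<1$, and let $k$ be the first index with $z_k<1$. Then $b_k\ge1$. Writing $y_i=\theta_{ki}x_{ki}$, we have

$$
\theta_{ki}\partial_{ki}F=-b_kh'(y_i)+R'(y_i)\le-1\qquad\text{whenever }y_i\le2.
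$$

Indeed, both terms are nonpositive there, the first is at most $-1$ on $[-3,2]$, and the second is at most $-1$ below $-3$. If $\pi$ is the fraction of indices with $y_i\le2$, then $1>z_k\ge2(1-\pi)-4\pi$, so $\pi>1/6$. Thus

$$
z_K(x)<1\quad\Longrightarrow\quad\|\nabla F(x)\|_r\ge m^{1/r}/6. \tag{10}
$$

For any $x$ independent of $\theta_k$, Hoeffding's inequality gives

$$
\mathbb P(z_k(x)>1/2)\le e^{-m/128}. \tag{11}
$$

**Step 2: the oracles.** For $0\le J\le K$, define $O_J$ as follows. At $x$, let $j=\max\{0\le k\le J:z_k(x)>1/2\}$. Delete the terms with $k>j+1$ from the first sum in $F$, and compute the gradient of what remains. Then add independent $N(0,\nu^2)$ noise to each coordinate in blocks $j$ and $j+1$, whenever these blocks exist.

For $J=K$, the deleted terms have zero gradient at $x$. So $O_K$ is an unbiased Gaussian oracle for $F$, and we use it as the true oracle. The definition gives three further properties.

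1. $O_J$ agrees with $O_K$ at $x$ if $z_k(x)\le1/2$ for all $k>J$.
2. $O_J$ depends only on the blocks $\theta_k$ with $k\le J+1$.
3. For $J<K$, replacing $\theta_{J+1}$ by zero leaves $j$ and the covariance unchanged. It changes the mean only if $j=J$, only in the noisy blocks, and by at most $C$ per coordinate. The Kullback–Leibler divergence between the two answers is therefore at most $C_1m/\nu^2$, with $C_1$ absolute.

Set $M=\lfloor\nu^2/(4096C_1)\rfloor$. We assume for now that

$$
K,M\ge1,\qquad m\ge4096,\qquad K^2M\le e^{m/256}. \tag{12}
$$

**Step 3: an auxiliary run.** Condition on the seed of the algorithm. Suppose it makes $N$ queries with $N+1\le KM/2$. Regard its output as query $N+1$, and repeat that query afterward.

Define a counter with $J_0=0$. At query $x_t$, put $J_t=J_{t-1}+1$ if $J_{t-1}<K$ and $z_{J_{t-1}+1}(x_t)>1/2$. Otherwise put $J_t=J_{t-1}$. Answer the query with $O_{J_t}$.

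Let $\mathcal B$ be the event that $z_k(x_t)>1/2$ for some $t\le N+1$ and some $k\ge J_{t-1}+2$. By property 2, the event $\{J_{t-1}\le k-2\}$, and the query $x_t$ on that event, are determined by $\theta_1,\dots,\theta_{k-1}$ and the Gaussian variables. Hence (11) and (12) give

$$
\mathbb P(\mathcal B)\le(N+1)Ke^{-m/128}\le1/4.
$$

Outside $\mathcal B$, we have $z_k(x_t)\le1/2$ for all $k>J_t$ and $t\le N+1$. By property 1, the auxiliary run then equals the true run driven by the same Gaussian variables.

**Step 4: the counter advances slowly.** Let $t_k$ be the first time the counter equals $k$, with $t_0=0$. Call stage $k<K$ *short* if $t_k<\infty$ and $t_{k+1}\le t_k+M$.

Condition on $\theta_1,\dots,\theta_k$ and on the run through query $t_k$, excluding its answer. The vector $\theta_{k+1}$ is still uniform. Continue with the oracle frozen at $O_k$, and let $E$ be the event that one of the next $M$ queries has $z_{k+1}>1/2$. The frozen and auxiliary runs agree up to the first such query, so the stage is short exactly when $E$ occurs.

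Let $\mathsf P$ be the joint law of $\theta_{k+1}$ and the at most $M$ answers that determine these queries. Let $\mathsf Q$ be the corresponding law when the answers use zero in place of $\theta_{k+1}$. Under $\mathsf Q$ the queries are independent of $\theta_{k+1}$, so

$$
\mathsf Q(E)\le Me^{-m/128}\le e^{-m/256}.
$$

Property 3 and the chain rule give $\mathrm{KL}(\mathsf P\|\mathsf Q)\le m/4096$. As in Fano's inequality, data processing gives $\mathsf P(E)\log(1/\mathsf Q(E))\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2$. Therefore

$$
\mathsf P(E)\le\frac1{16}+\frac{256\log2}m\le\frac18.
$$

The expected number of short stages is thus at most $K/8$. If $t_K\le KM/2$, then at least $K/2$ stages are short. By Markov's inequality, this has probability at most $1/4$. Together with Step 3, the true output satisfies $z_K\le1/2$ with probability at least $1/2$.

**Step 5: scaling.** Put

$$
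a=24\varepsilon m^{-1/r},\qquad K=\Big\lfloor\frac{L\Delta}{8\ell ma^2}\Big\rfloor,\qquad\nu=\frac S{a(2m)^{1/q}},\qquad f(x)=\frac{\ell a^2}LF\Big(\frac{Lx}{\ell a}\Big),
$$

and answer a query $x$ by $a\,O_K(Lx/(\ell a))$. Then Assumption 3.1 holds. At most $2m$ coordinates are noisy, each with standard deviation $a\nu$, so $\|\tau(x)\|_q\le S$.

Recall that $0\le1/p\le1$. For large $C_0$, the hypotheses ensure $K,M\ge1$, and up to absolute constants independent of $C_0$,

$$
K\asymp\frac{m^{1/p}L\Delta}{\varepsilon^2},\qquad M\asymp\frac{S^2}{m^{1/p}\varepsilon^2},\qquad KM\asymp N_\star.
$$

For large $C_0$, our choice of $m$ therefore gives (12), and $N\le N_\star/C_0$ implies $N+1\le KM/2$. Moreover $Km\le m^2L\Delta/\varepsilon^2\le n$, so we may pad with unused coordinates.

By (10), $\|\nabla f(\hat x)\|_r\ge4\varepsilon$ with probability at least $1/2$ over the signs, the noise and the seed. Some fixed choice of signs thus has $\mathbb E\|\nabla f(\hat x)\|_r\ge2\varepsilon$. ∎

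### C.2 Other exponents (Proof of Theorem 4.2)

Let $\alpha_t$ be the learning rate and put $s=s_k=Sk^{-1/q}/\sqrt B$. On $I_k$ the gradient is $y_t\mathbf 1_k$, where

$$
y_{t+1}=y_t-L\alpha_t\sigma_\gamma(y_t+sZ_t),\qquad y_1^2=2L\Delta/k.
$$

The initial squared gradient norm is at least $2L\Delta$, so the accuracy requirement forces $T\ge2$.

The function $\psi(y)=\mathbb E\sigma_\gamma(y+sZ)$ is odd and nondecreasing. The second inequality in (6), which remains valid at $\gamma=0$ with right-hand side $2$, gives $|\psi(y)|\le2|y|^\gamma$. Differentiating the Gaussian density gives

$$
\psi'(y)=s^{-1}\mathbb E\big[(\sigma_\gamma(y+sZ)-\sigma_\gamma(y))Z\big]\le2s^{\gamma-1}.
$$

Consequently $0\le y\psi(y)\le2y^2\max\{s,|y|\}^{\gamma-1}$. We also have $\mathbb E\sigma_\gamma(y+sZ)^2\ge s^{2\gamma}\mathbb P(Z\ge1)\ge s^{2\gamma}/7$.

Let $\alpha$ be the constant learning rate, or $\eta\lambda^{1-\gamma}$ under rule (2). In the latter case the condition on $\lambda$ gives $M_c(g_t')\le(\lambda/s)|y_t+sZ_t'|$, and likewise for $g_t''$. By Jensen's inequality, in both cases

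$$
\alpha_t\ge\alpha,\qquad\mathbb E[\alpha_t\mid y_t]\le3\alpha\big(\max\{s,|y_t|\}/s\big)^{1-\gamma}.
$$

With $P_k=L\alpha s_k^{\gamma-1}$, conditional independence now yields

$$
\mathbb Ey_{t+1}^2\ge(1-12P_k)\mathbb Ey_t^2+P_k^2s_k^2/7.
$$

Sum this recursion up to each $t\le T$, average over $t$, and use $\frac1T\sum_t\mathbb Ey_t^2\le\varepsilon^2k^{-2/r}$. We obtain

$$
\varepsilon^2k^{-2/r}(1+12P_kT)\ge\frac{2L\Delta}k+\frac{TP_k^2s_k^2}{28}.
$$

Since $\varepsilon^2\le L\Delta$, the first term on the right forces $12P_kT\ge1$. Replacing $1+12P_kT$ by $24P_kT$ and using the two terms separately gives

$$
T\ge\frac{k^{1/p}L\Delta}{12P_k\varepsilon^2},\qquad P_k\le\frac{672\,\varepsilon^2}{k^{2/r}s_k^2}.
$$

Apply the first inequality on $I_k$ and the second on $I_j$, and eliminate their common $\alpha$:

$$
BT\ge\frac{N_\star}{8064}\,k^{\frac1p-\frac{1-\gamma}q}\,j^{\frac2r-\frac{1+\gamma}q}=\frac{N_\star}{8064}\Big(\frac kj\Big)^{\frac\gamma q-\frac12}.
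$$

Taking the better of $(k,j)=(n,1)$ and $(1,n)$, and recalling $q=2\gamma_\star$, proves the theorem. ∎

### C.3 Preconditioned SGD (Proof of Theorem 4.3)

As before, $T\ge2$. Let $Q=LP$, and let $\kappa$ be a median eigenvalue of $Q$. The gradients $y_t=Lx_t$ satisfy $y_{t+1}=(I-Q)y_t-Q\xi_t$, where $\xi_t$ has mean zero and covariance $S^2I/(nB)$.

*The median eigenvalue cannot be small.* Choose $y_1=\sqrt{2L\Delta/n}\,\chi$ with $\chi$ uniform on $\{\pm1\}^n$. The accuracy hypothesis remains true after averaging over $\chi$.

For even $t\ge0$ with $t\kappa\le1/2$, all eigenvalues of $(I-Q)^t$ are nonnegative, and at least half are at least $1/2$. Hence $\operatorname{tr}(I-Q)^t\ge n/4$. Using $\|y\|_r\ge n^{1/r-1}|\chi\cdot y|$ and Jensen's inequality,

$$
\mathbb E\|y_{t+1}\|_r^2\ge n^{2/r-2}\,\frac{2L\Delta}n\big(\operatorname{tr}(I-Q)^t\big)^2\ge\frac{\|\mathbf 1\|_pL\Delta}8.
$$

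There are at least $\frac12\min\{T,1/(2\kappa)\}$ such values of $t$ below $T$. Since $\varepsilon^2<L\Delta/16$, it follows that

$$
2\kappa T>1,\qquad T\ge\frac{\|\mathbf 1\|_pL\Delta}{32\kappa\varepsilon^2}. \tag{13}
$$

*The median eigenvalue cannot be large.* Let $V_{t,i}$ be the second moment of $y_t$ along the $i$th vector of an orthonormal eigenbasis of $Q$, with eigenvalue $\kappa_i$. Then

$$
V_{t+1,i}\ge(1-2\kappa_i)V_{t,i}+\frac{\kappa_i^2S^2}{nB}.
$$

Sum and average as in C.2. Whenever $\kappa_i\ge\kappa$, the first part of (13) gives

$$
\frac1T\sum_tV_{t,i}\ge\frac{T\kappa_i^2S^2}{4nB(1+2\kappa_iT)}\ge\frac{\kappa S^2}{16nB}.
$$

At least $n/2$ indices qualify, and $\|y\|_r\ge\|y\|$. Hence $\varepsilon^2\ge\kappa S^2/(32B)$. Combining this with the second part of (13) gives $BT\ge\|\mathbf 1\|_pN_\star/1024$. ∎
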